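# The $L^r$ remainder in the Edgeworth expansion for finite-population U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a U-statistic of degree 2 of a simple random sample of $N$ out of $n$ elements, and put $\tau^2=N(n-N)/n$. Assume that the standardized linear and quadratic kernels have bounded fifth and fourth moments respectively, and that the linear kernel satisfies a Cramér condition up to frequency $\tau^{3/2}$. We show that the two-term Edgeworth expansion has $L^r$ remainder $O(\tau^{-2-1/r})$ for $r>2$, and $O(\tau^{-5/2}\ln^{3/4}\tau)$ for $1\le r\le2$. No smoothness or rank condition is placed on the quadratic part. Examples for all sampling fractions show that the first bound is exact, that the second is exact apart from the logarithm, and that the second fails if the fourth moment is replaced by a lower one.

*Keywords:* Cramér condition; Edgeworth expansion; finite population; lower bound; U-statistic

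## 1. Introduction and results

Let $X_1,\dots,X_N$ be drawn at random without replacement from a set $\mathscr A$ of $n$ elements. Consider a centred U-statistic of degree 2, written in its Hoeffding decomposition
$$U=\sum_{i}g_1(X_i)+\sum_{i<j}g_2(X_i,X_j).$$
Here $g_2$ is symmetric, $g_2(a,a)=0$, and $\sum_b g_1(b)=\sum_b g_2(a,b)=0$ for every $a$. Suppose that $\sigma^2=N\mathrm Eg_1^2(X_1)>0$, and put
$$p=N/n,\quad q=1-p,\quad \tau^2=npq,\quad Z=N^{1/2}g_1/\sigma,\quad \chi=qN^{3/2}g_2/\sigma .$$
We study the distribution function $F$ of
$$T=\frac{U}{\sigma\sqrt q}=L+Q,\qquad L=\frac1\tau\sum_i Z(X_i),\qquad Q=\frac1{\tau^3}\sum_{i<j}\chi(X_i,X_j).$$

For linear statistics, Robinson (1978) obtained a two-term Edgeworth expansion. For U-statistics, Kokic and Weber (1990) obtained one term with remainder $o(N^{-1/2})$. Bloznelis and Götze (2000) reduced this remainder to $O(N^{-1})$ when $q$ is bounded away from zero, using fourth moments and a Cramér condition on $Z$ alone. In Bloznelis and Götze (2002) they reached $O(\tau^{-2})$ for general symmetric statistics.

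The paper of 2000 points out that the order $N^{-1}$ cannot be improved, in view of an example for independent observations (Bentkus *et al.* 1997, Theorem 1.4). Smaller remainders have been obtained in the independent case by restricting the quadratic part; see Callaert *et al.* (1980) and Bickel *et al.* (1986). The closest result is that of Götze and Bloznelis (2021). It gives $O(N^{-1-\nu})$ with some $\nu\le1/600$, assuming moments of order above four and that $\chi$ is separated from all kernels $Z(a)b(a')+b(a)Z(a')$.

We show that the obstruction at order $N^{-1}$ is confined to a small set of arguments, and we find the optimal exponent in every $L^r$ norm without such a restriction.

Write $\langle\cdot\rangle$ for the average over $\mathscr A$ or $\mathscr A^2$, and set $Y(a)=\langle\chi(a,\cdot)Z\rangle$. The two-term expansion is
$$G=\Phi-\frac{\kappa_3}{6\tau}\Phi'''+\frac1{\tau^2}\Big(\frac{\kappa_2}2\Phi''+\frac{\kappa_4}{24}\Phi^{(4)}+\frac{\kappa_3^2}{72}\Phi^{(6)}\Big),$$
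where $\Phi$ is the standard normal distribution function and
$$\kappa_2=pq+\tfrac12\langle\chi^2\rangle,\qquad \kappa_3=(q-p)\langle Z^3\rangle+3\langle ZY\rangle,$$
$$\kappa_4=(1-6pq)\langle Z^4\rangle-3(q-p)^2+12(q-p)\langle Z^2Y\rangle+12\langle Y^2\rangle .$$
Our assumptions are that, for some $B,\rho>0$,
$$\langle|Z|^5\rangle\le B,\qquad\langle\chi^4\rangle\le B,\tag{M}$$
$$|\langle e^{isZ}\rangle|\le1-\rho\min(s^2,1)\qquad\text{for }|s|\le\tau^{3/2}.\tag{C}$$
Compared with Bloznelis and Götze (2000), we ask for one more moment of $Z$ and a longer range of frequencies. We ask nothing more of the quadratic part. Let $\|\cdot\|_r$ be the norm of $L^r(\mathbb R)$ and let meas denote Lebesgue measure.

**Theorem 1.1.** *Suppose that $\tau\ge2$ and that (M) and (C) hold. Then*
$$\operatorname{meas}\{x:|F(x)-G(x)|>\varepsilon\tau^{-2}\}\le C\tau^{-1}\varepsilon^{-2}\ln(2/\varepsilon),\qquad0<\varepsilon\le1,\tag{1.1}$$
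$$\|F-G\|_r\le C_r\,\tau^{-2-1/r},\qquad 2<r\le\infty,\tag{1.2}$$
$$\|F-G\|_r\le C\,\tau^{-5/2}\ln^{3/4}\tau,\qquad1\le r\le2.\tag{1.3}$$
*The constant $C$ depends only on $B,\rho$, and $C_r$ only on $B,\rho,r$.*

The next result shows how little room is left. It applies to every approximation with a bounded Lipschitz constant, so additional Edgeworth terms do not help.

**Theorem 1.2.** *There are absolute constants $B,\rho,c>0$ with the following property. Let $D\ge1$, and let $n,N$ be any integers with $\tau\ge\tau_0(D)$. In each case below there is a statistic with $|Z|\le3$ that satisfies the inequality in (C) for all $|s|\le\exp(c\tau^2)$, and for which the stated bounds hold for every $D$-Lipschitz function $\Gamma$ and all $1\le r\le\infty$, with $c(D)>0$.*

(i) *$|\chi|\le B$ and $\|F-\Gamma\|_r\ge c(D)\,\tau^{-2-1/r}$.*

(ii) *For a prescribed $m\in[2,4]$, $\langle|\chi|^m\rangle\le B$ and $\|F-\Gamma\|_r\ge c(D)\,\tau^{-3+2/m}$.*

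Thus, for $N\le n/2$, the optimal exponent of $N^{-1}$ under (M) and (C) is
$$\min\Big(1+\frac1{2r},\ \frac54\Big).$$
Part (i) shows that (1.2) is exact. Part (ii) with $m=4$ shows that (1.3) is exact up to the logarithm; whether a logarithm is needed remains open. With $m<4$ it shows that (1.3) fails under any lower moment of $\chi$. The fourth moment used by Bloznelis and Götze (2000), where three moments suffice for $O(N^{-1})$ in the independent case, is therefore the critical one for the exponent $5/4$.

**Corollary 1.3.** *Let $X_1,\dots,X_N$, $N\ge5$, be independent and identically distributed. Let $\mathrm EZ(X_1)=0$ and $\mathrm EZ^2(X_1)=1$, and let $\chi$ be symmetric with $\mathrm E\chi(x,X_1)=0$ for all $x$. Put $p=0$, $q=1$, $\tau^2=N$, and read $\langle\cdot\rangle$ as expectation. Then (M) and (C) imply (1.1)–(1.3).*

Several ingredients come from earlier work. Squaring the characteristic function goes back to Götze (1979), and random pairings of the population are standard in combinatorics (Kwan *et al.* 2019). The use of Cramér's condition together with a Littlewood–Offord bound is due to Götze and van Zwet; see Götze and Bloznelis (2021). Our example (i) adapts their product construction. The exceptional elements in (ii) are related to a device of Schein (2026) for vector-valued U-statistics. The gain here comes from a linearization that has no error term and keeps the linear part on a fixed proportion of the sample.

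Section 2 treats condition (C), and Section 3 contains the proofs of the three results. Section 4 expands the characteristic function near the origin. Section 5 supplies the auxiliary inequalities.

## 2. Smoothness conditions

Let $\mu$ be the uniform distribution on ordered pairs $e=(a,b)$ of distinct elements. For a function $g$ on $\mathscr A$ put $\nabla g(e)=g(a)-g(b)$, and let $z=\nabla Z$. We use (C) in a form resembling the condition of Albers *et al.* (1976).

**Lemma 2.1.** *Under (M) and (C) there is $c_0=c_0(B,\rho)\in(0,1)$ such that*
$$\mu\{|\sin vz|\ge c_0\min(|v|,1)\}\ge c_0\qquad\text{for }|v|\le\tau^{3/2}/2 .$$

*Proof.* We have $\int\sin^2(vz)\,d\mu\ge\frac12(1-|\langle e^{2ivZ}\rangle|^2)\ge\frac\rho2\min(v^2,1)$. Also $\int\sin^4(vz)\,d\mu\le C(B)\min(v^4,1)$. Apply the Paley–Zygmund inequality. □

The examples are built on the following populations. There are $l$ quadruples of elements, $n/8\le l\le n/4$, carrying labels $(w,v)=(\pm w_i,\pm v_i)$. Here $w_i\in\{-J,\dots,J\}$ and $|v_i|\le\frac12$. All remaining elements have $w=v=0$.

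**Lemma 2.2.** *Let $N\le n/2$ be large, let $J$ be an integer with $\sqrt N\le J\le N$, and let $\psi$ be a function on $\{-J,\dots,J\}$ with $\frac12\le|\psi|\le2$. Put $g=w+\psi(w)v$ and $Z=g/\langle g^2\rangle^{1/2}$. The labels can be chosen so that $J^2/8\le\langle g^2\rangle\le(J+1)^2$, $|Z|\le3$, and the inequality in (C) holds for $|s|\le e^{cN}$. The constants $\rho,c>0$ are absolute.*

*Proof.* Choose all $w_i,v_i$ independently and uniformly. By the sign symmetries, $\langle g\rangle=0$ and $\langle g^2\rangle\ge\langle w^2\rangle$. With probability tending to one, $\langle w^2\rangle\ge J^2/8$. Since $|g|\le J+1$, we then have $|Z|\le3$, and Taylor's formula gives $|\langle e^{isZ}\rangle|\le1-s^2/4$ for $|s|\le\frac12$.

It remains to bound $\langle e^{iug}\rangle$ for $|u|\ge1/(3J)$. With $\operatorname{sinc}x=x^{-1}\sin x$, each member of a quadruple contributes the expectation
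$$\varphi(u)=\mathrm E\,e^{iuw_1}\operatorname{sinc}(u\psi(w_1)/2).$$
For $|u|\ge1$ its modulus is at most $\sup_{x\ge1/4}|\operatorname{sinc}x|$. For $\pi/J\le|u|\le1$ it is at most $|\mathrm Ee^{iuw_1}|+\frac16\le\frac23$. For $|u|\le\pi/J$ we have $\varphi(u)=\operatorname{sinc}(Ju)+O(1/J)$. Hence $|\varphi(u)|\le1-c'$ for $|u|\ge1/(3J)$, with an absolute $c'>0$.

The empirical average over the quadruples is $(J+1)$-Lipschitz in $u$. By Hoeffding's inequality and a union bound over a grid, it stays within $c'/2$ of $\varphi$ on $|u|\le e^{cN}$ with probability tending to one, if $c$ is small. The quadruples make up at least half of the population, so $|\langle e^{iug}\rangle|\le1-c'/4$ in the required range. □

## 3. Proofs

We first describe the proof of Theorem 1.1. Step 1 reduces it to a square integral of the characteristic function. Step 2 bounds the integrand by an average of products of cosines. Such a product matters only at a *resonance*, where nearly all the arguments lie close to $\pi\mathbb Z$. Step 3 singles out two factors. Step 4 shows that, locally, the first determines the resonant frequency and the second confines a sum of random signs to a short interval. Steps 5 and 6 bound the probability of this event and sum over frequencies.

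### 3.1. Notation

Passing to the complement of the sample changes the sign of $\sum Z(X_i)$ and leaves $Q$ unchanged, since the rows of $\chi$ sum to zero. The substitution $(p,Z)\mapsto(q,-Z)$ also leaves $G$ unchanged. We therefore assume from now on that $N\le n/2$, so that $N/2\le\tau^2\le N$.

The constants $c,C$, and those implied by $\ll$ and $\asymp$, depend only on $B,\rho$. In Section 3.3 they are absolute. Since $\mathrm ET^2\ll1$, Theorem 1.1 is trivial for bounded $\tau$, and we take $\tau$ large. Put
$$\ell=\ln\tau,\qquad f(t)=\mathrm Ee^{itT},\qquad\hat G(t)=\int e^{itx}dG(x),\qquad|y|_\pi=\operatorname{dist}(y,\pi\mathbb Z).$$

Theorem 1.1 of Bloznelis and Götze (2000) bounds the uniform error of the one-term expansion by an absolute multiple of
$$\frac{\mathrm EZ^4(X_1)+q^{-4}\mathrm E\chi^4(X_1,X_2)}{Nq^2\rho_0^2}.$$
Here $1-\rho_0$ is the supremum of $|\langle e^{isZ}\rangle|$ over $10^{-4}/\langle|Z|^3\rangle\le|s|\le\sqrt N$. Their expansion differs from $G$ by $O(\tau^{-2})$, so
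$$\|F-G\|_\infty\ll\tau^{-2}.\tag{3.1}$$

We also use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

### 3.2. Proof of Theorem 1.1

*Step 1: smoothing.* We shall prove that
$$\int_{|t|\le H}\frac{|f(t)-\hat G(t)|^2}{t^2}\,dt\ll\tau^{-5}\ln\frac{2H}{\tau^2},\qquad\tau^2\le H\le\tau^{5/2}/8.\tag{3.2}$$
Let us first deduce the theorem from (3.2).

Beurling's construction (Vaaler 1985) gives functions $b_-\le1_{[0,\infty)}\le b_+$ such that $b_\pm-1_{[0,\infty)}$ and $b_\pm'$ are integrable and $b'_\pm$ has Fourier transform supported in $[-1,1]$. Put $b_{\pm,H}(x)=b_\pm(Hx)$. Then $F-G$ lies between the two functions
$$b_{\pm,H}'*(F-G)+(b_{\pm,H}-1_{[0,\infty)})*G'.$$
By Plancherel's theorem and Young's inequality, $|F-G|\le R_1+R_2$ with
$$\|R_1\|_2^2\ll\tau^{-5}\ln(2H/\tau^2),\qquad\|R_2\|_2+\|R_2\|_\infty\ll H^{-1}.$$
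The choice $H=\tau^{5/2}/8$ yields
$$\|F-G\|_2\ll\tau^{-5/2}\ell^{1/2}.\tag{3.3}$$

For (1.1), take $H=C\tau^2/\varepsilon$ with $C$ large, and apply Chebyshev's inequality to $R_1$. If this $H$ exceeds $\tau^{5/2}/8$, then $\ell\ll\ln(2/\varepsilon)$ and we use (3.3) instead. Integrating (1.1) against $\varepsilon^{r-1}d\varepsilon$ and using (3.1) gives (1.2).

For the analogue $L^*$ of $L$ under sampling with replacement, the inequality of Fuk and Nagaev (1971) gives $\mathrm P\{|L^*|>x\}\ll e^{-cx^2}+\tau^{-3}x^{-5}$. Take $x_0=C\ell^{1/2}$ with $C$ large. By Hoeffding's comparison and Lemma 5.3,
$$\mathrm E(|T|-2x_0)_+\le\mathrm E(|L^*|-x_0)_++\mathrm EQ^4\ll\tau^{-3}.$$
Hence $\int_{|x|>2x_0}|F-G|\ll\tau^{-3}$. On $|x|\le2x_0$ we use (3.3) and the Cauchy–Schwarz inequality. This proves (1.3) for $r=1$, and interpolation with (3.3) gives the remaining cases.

The part $|t|\le\ell$ of (3.2) is Lemma 4.2. Since $\hat G$ is negligible for $|t|>\ell$, it remains to estimate $\int_\ell^H|f(t)|^2t^{-2}dt$.

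*Step 2: linearization.* Draw $N$ disjoint pairs $e_j=(a_j,b_j)$ at random. Choosing one element of each pair by a fair coin produces a simple random sample. Make two conditionally independent choices, with indicator vectors $x,x'$ and statistics $T,T'$. By Jensen's inequality, $|f(t)|^2\le\mathrm Ee^{it(T-T')}$. Regarding $\chi$ as a matrix, we have
$$T-T'=(x-x')\cdot\Big(\tau^{-1}Z+\tau^{-3}\chi\,\frac{x+x'}2\Big).$$
Given the pairs and $x+x'$, this is a linear form in independent signs, one for each pair on which the choices differ.

The number $k$ of these pairs is binomial with parameters $N,\frac12$. Apart from an error $O(e^{-cN})$ we may fix $k\in[N/3,2N/3]$. By symmetry we take the pairs to be $e_1,\dots,e_k$. Independent signs $\zeta_j$, $j>k$, record the common choices in the other pairs.

For $e=(a,b)$ put $\chi_e=\chi(a,\cdot)-\chi(b,\cdot)$. Define
$$\Lambda(g)=\frac1{2\tau}\sum_{j\le N}\big(g(a_j)+g(b_j)\big)+\frac1{2\tau}\sum_{j>k}\zeta_j\nabla g(e_j),$$
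and, for $i\le k$,
$$z_i=z(e_i),\qquad\xi_i=\Lambda(\chi_{e_i}),\qquad y_i(s)=s(z_i+\xi_i/\tau),\qquad d(s)^2=\sum_{i\le k}|y_i(s)|_\pi^2 .$$
At $t=s\tau$ the conditional characteristic function of $T-T'$ equals $\prod_{i\le k}\cos y_i(s)$. Its modulus is at most $e^{-d(s)^2/2}$. It therefore suffices to show, uniformly in $k$, that
$$\int_{\ell/\tau}^{H/\tau}\mathrm Ee^{-d(s)^2/2}\,\frac{ds}{s^2}\ll\tau^{-4}\ln\frac{2H}{\tau^2}.\tag{3.4}$$

*Step 3: two distinguished pairs.* Put $\varepsilon_0=c_0/10$. Call $e=(a,b)$ *regular* if
$$|z(e)|,\quad|\chi(a,b)|,\quad\langle\chi(a,\cdot)^4\rangle,\quad\langle\chi(b,\cdot)^4\rangle$$
are all at most $M$. Fix $M=M(B,\rho)\ge1$ so that the irregular pairs have $\mu$-measure at most $\varepsilon_0/2$. A *pivot* is a regular pair with $|z|\ge c_0$.

Given a pivot $e^*$, define for regular $e$
$$\chi_e^\circ=\chi_e-\frac{z(e)}{z(e^*)}\chi_{e^*},\qquad h(e)=\langle(\chi^\circ_e)^2\rangle^{1/2}.$$
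Then $\langle\chi_e^\circ\rangle=0$ and $\langle(\chi_e^\circ)^4\rangle\ll1$. Let $h_*$ be the largest number for which the regular pairs with $h(e)\ge h_*$ have measure at least $\varepsilon_0$. These pairs are the *probes* for $e^*$. The regular pairs with $h(e)>h_*$ have measure less than $\varepsilon_0$.

Let $\Omega$ be the event that, for each of the following sets, its relative frequency among $e_1,\dots,e_k$ is within $\varepsilon_0/4$ of its measure:

- the pivots;
- the regular pairs with $|\sin vz|\ge c_0/(2M)$, for each $v$ in a grid of mesh $c_0/(4M^2)$ in $[1/(2M),\tau^{3/2}/2]$;
- the probes, and the regular pairs with $h(e)>h_*$, relative to each pivot among $e_1,\dots,e_k$.

By Lemma 2.1, the sets of the first two kinds have measure at least $9.5\,\varepsilon_0$. By Lemma 5.2(d), $\mathrm P(\Omega^c)\ll e^{-cN}$.

Suppose first that $s\le1/M$. If $e_i$ is a pivot and $|\xi_i|\le c_0\tau/2$, then $c_0s/2\le|y_i(s)|\le3/2$. By Lemma 5.2(c) and Markov's inequality, the probability that more than $\varepsilon_0k$ pivots violate this bound on $\xi_i$ is $O(\tau^{-6})$. Therefore
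$$\mathrm Ee^{-d(s)^2/2}\ll e^{-c\tau^2s^2}+\tau^{-6},$$
and this range contributes $O(\tau^{-5})$ to (3.4).

For $s\ge1/M$ we use
$$e^{-d^2/2}\le e^{-\ell^2/2}+\sum_{\lambda=1}^{\lceil\ell\rceil}e^{-(\lambda-1)^2/2}\,1\{d\le\lambda\},$$
and fix $\lambda$. If $d(s)\le\lambda$, then $|y_i(s)|_\pi\le C_1\lambda/\tau$ for all but $\varepsilon_0k/4$ indices, for a suitable $C_1$. On $\Omega$, there are then at least $ck^2$ choices of distinct indices $i,i'$ obeying this bound such that $e_i$ is a pivot and $e_{i'}$ is a probe for it.

Call $s$ *resonant* if
$$d(s)\le\lambda,\qquad|y_1(s)|_\pi\le C_1\lambda/\tau,\qquad|y_2(s)|_\pi\le C_1\lambda/\tau .$$
Let $\Omega'$ be the part of $\Omega$ on which $e_1$ is a pivot and $e_2$ is a probe for it. Both $\Omega$ and $d(s)$ are symmetric in $e_1,\dots,e_k$, so
$$\mathrm P(\Omega,\ d(s)\le\lambda)\ll\mathrm P(\Omega',\ s\text{ is resonant}).$$

From now on fix a pivot $e_1=e^*$, and let $\mathrm E_1,\mathrm P_1$ be conditional on it. It suffices to prove
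$$\mathrm E_1 1_{\Omega'}\mathscr I\ll\lambda^2\tau^{-4}\ln\frac{2H}{\tau^2},\qquad\mathscr I=\int_{1/M}^{H/\tau}1\{s\text{ is resonant}\}\frac{ds}{s^2}.\tag{3.5}$$

*Step 4: separation of resonances.* Let $I$ be the set of $i\le k$ for which $e_i$ is regular and $h(e_i)\le h_*$. For $x\in\mathbb R^k$ put
$$|x|_I^2=k^{-1}\sum_{i\in I}x_i^2,\qquad d_I(x)^2=k^{-1}\sum_{i\in I}|x_i|_\pi^2 .$$
The function $d_I$ is subadditive and at most $|\cdot|_I$. On $\Omega$, for each $v$ in the range below, at least $7\varepsilon_0k$ indices in $I$ satisfy $|\sin vz_i|\ge c_0/(4M)$. Writing $z=(z_i)$, we thus have, for some $c_1\in(0,1)$,
$$d_I(vz)\ge c_1,\qquad1/(2M)\le|v|\le\tau^{3/2}/2.\tag{3.6}$$

Put $h=\max(h_*,A\tau^{-1/2})\ll1$, where the constant $A$ is chosen in Step 5. Define
$$\theta=\xi_1/z_1,\qquad\eta_i=\xi_i-\theta z_i .$$
Then $\eta_1=0$, $\eta_i=\Lambda(\chi_{e_i}^\circ)$ for regular $e_i$, and
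$$y(s)=s(1+\theta/\tau)z+s\eta/\tau .$$
We use the Euclidean vectors
$$\Xi=\Big(\eta_2,\ \theta,\ \big(\eta_i/(h\sqrt k)\big)_{i\in I}\Big),\qquad V=\Big(\eta_2,\ h\theta,\ \big(\eta_i/\sqrt k\big)_{i\in I}\Big).$$

Apply Lemma 5.2(a) conditionally on $e_1,e_i$. For regular $e_i$, the sum of $(\chi^\circ_{e_i})^4$ over these two pairs is
$$\ll1+\sum_{a\in e_1,\,b\in e_i}\chi(a,b)^4,$$
which has bounded $\mathrm E_1$-expectation because $e_1$ is regular. Hence $\mathrm E_1\eta_i^41\{i\in I\}\ll h^4+\tau^{-2}\ll h^4$. Treating $\eta_2$ and $\theta$ in the same way, we obtain
$$\mathrm E_1|\Xi|^41_{\Omega'}\ll1.\tag{3.7}$$

The *level* $u$ is the smallest number in $\{1,2,4,\dots\}$ with $|\Xi|\le u$. Since $\mathscr I\le M$, the levels $u>\tau/2$ contribute $O(\tau^{-4})$ to (3.5). We discard them, so that $|\theta|\le\tau/2$.

Cover the range of $s$ by the intervals $[K\tau,2K\tau]$ with $K=2^j/(M\tau)\le H/\tau^2$, $j\ge0$. Fix $K$, $u$ and a configuration of pairs in $\Omega'$. If a sign vector $\zeta$ of level $u$ has a resonance in this interval, then (3.6) gives $c_1\le\lambda/\sqrt k+2Kuh$. Thus
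$$Kuh\ge c_1/4.\tag{3.8}$$
Assuming (3.8), divide the interval into $O(Kuh)$ *windows* of length at most $c_1\tau/(4uh)$. Put
$$R=\min\Big(\frac h{20},\frac{c_1}{8K}\Big).$$

Let $\zeta,\tilde\zeta$ be sign vectors of level $u$ with resonances $s,\tilde s$ in the same window, and suppose that $|V-\tilde V|\le R$. Then
$$y(s)-\tilde y(\tilde s)=vz+\frac{s-\tilde s}\tau\eta+\frac{\tilde s}\tau(\eta-\tilde\eta),\tag{3.9}$$
where
$$v=s(1+\theta/\tau)-\tilde s(1+\tilde\theta/\tau),\qquad|v|\le3K\tau\le\tau^{3/2}/2 .$$
Each of the last two terms of (3.9) has $|\cdot|_I$-norm at most $c_1/4$. On the left-hand side, $d_I\le2\lambda/\sqrt k\le c_1/4$. By (3.6), $|v|<1/(2M)$.

The first coordinate of (3.9) equals $vz_1$. It has modulus at most $\frac12$ and lies within $2C_1\lambda/\tau$ of $\pi\mathbb Z$. Consequently
$$|v|\ll\lambda/\tau,\qquad|s-\tilde s|\ll\lambda/\tau+K|\theta-\tilde\theta|.$$
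Taking $\tilde\zeta=\zeta$, we find for each sign vector of level $u$ that
$$\operatorname{meas}\{\text{resonant }s\text{ in a given window}\}\ll\lambda/\tau.\tag{3.10}$$

In general $|\theta-\tilde\theta|\le R/h\le1$. In the second coordinate of (3.9), the last term has modulus at most $2KR\le\frac14$, which therefore equals its distance from $\pi\mathbb Z$. Using $|z_2|\le M$ and $|\eta_2|\le u\le\tau$, we get $K|\eta_2-\tilde\eta_2|\ll(\lambda+Ku)/\tau$. By (3.8) and $h\ll1$, we conclude that for such sign vectors
$$|V-\tilde V|\le R\quad\text{implies}\quad|\eta_2-\tilde\eta_2|\le\delta:=\frac{C_3\lambda u}{h\tau}.\tag{3.11}$$

*Step 5: the supply of random signs.* Given the pairs, write
$$V=V_0+\sum_{j>k}\zeta_j(\alpha_j,v_j),\qquad\alpha_j=\frac{\nabla\chi^\circ_{e_2}(e_j)}{2\tau}.$$
Let $\mathscr G$ be the event that $h=h_*$ and
$$\sum_j|v_j|^2\le C_2h^2,\qquad\sum_j\alpha_j^2\,1\{|\alpha_j|\le C_2/(h\tau)\}\ge h^2/50.\tag{3.12}$$
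We claim that, if first $C_2$ and then $A$ are chosen large,
$$\mathrm P_1(\Omega'\setminus\mathscr G)\ll\tau^{-2}h^{-4}.\tag{3.13}$$
This is trivial if $h=A\tau^{-1/2}$, so assume $h=h_*$.

Let $g$ be $\chi_{e_1}$ or $\chi^\circ_{e_i}$ with $e_i$ regular. Given the pairs that define $g$, the variable $\tau^{-2}\sum_{j>k}(\nabla g(e_j))^2$ has mean $O(\langle g^2\rangle)$. Its variance is $O(\tau^{-2})$ by Lemma 5.2(b). Averaging over $i\in I$ and using Jensen's inequality gives
$$\mathrm E_1\Big(\sum_j|v_j|^2-Ch^2\Big)_+^2\ll\tau^{-2}.$$
This bounds the probability that the first inequality in (3.12) fails.

Now condition also on the probe $e_2$, and let $g=\chi^\circ_{e_2}$. We have $\langle g^2\rangle\ge h^2$ and $\max g^2\ll\sqrt n$. Deleting four elements therefore changes the variance of $g$ by $O(n^{-1/2})=O(h^2/A^2)$. For large $A$, the conditional mean of $(\nabla g(e_j))^2$ is thus at least $h^2$. Its fourth moment is bounded, so truncating $|\nabla g|$ at $2C_2/h$ removes at most $h^2/2$ if $C_2$ is large. The second sum in (3.12) then has mean at least $h^2/24$, and variance $O(\tau^{-2})$ by Lemma 5.2(b). Chebyshev's inequality completes the proof of (3.13).

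On $\mathscr G$, the indices with
$$|\alpha_j|\le C_2/(h\tau),\qquad|v_j|\le10C_2^{1/2}|\alpha_j|$$
contribute at least $h^2/100$ to $\sum\alpha_j^2$. For large $A$, each contributes at most $h^2/400$. We can therefore split them into two sets $J_1,J_2$, each contributing at least $h^2/400\ge R^2$. We take $C_3\ge C_2$, so that $|\alpha_j|\le\delta$ on both sets.

*Step 6: summation.* Fix pairs in $\Omega'\cap\mathscr G$, a level $u$ and a window. Let $E$ be the set of values of $V$ at sign vectors of level $u$ that have a resonance in the window. By (3.11), Lemma 5.1 applies to $E$ and to the signs in either $J_1$ or $J_2$, whatever the values of the other signs.

Write $\Xi=\Xi_0+\Xi_1+\Xi_2$, where $\Xi_1$ and $\Xi_2$ collect the terms with signs in $J_1$ and $J_2$. Given the pairs, the three parts are independent and the last two are symmetric. Hence each has conditional fourth moment at most that of $\Xi$.

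At a level $u\ge2$, one of the parts has norm exceeding $u/6$. That part is independent of the signs in $J_1$ or of those in $J_2$, and we apply Lemma 5.1 to those signs. For all $u\ge1$, the conditional probability of level $u$ together with a resonance in the window is therefore
$$\ll u^{-4}\,\frac\delta R\,\big(1+\mathrm E(|\Xi|^4\mid\text{pairs})\big),\qquad\text{where}\quad\frac\delta R\ll\frac{\lambda u\max(1,Kh)}{h^2\tau}.$$

By (3.7), (3.8) and (3.10), the interval $[K\tau,2K\tau]$ contributes to $\mathrm E_11_{\Omega'\cap\mathscr G}\mathscr I$ at most a constant times
$$\frac1{(K\tau)^2}\cdot\frac\lambda\tau\sum_{u\ge c_1/(4Kh)}Kuh\cdot u^{-4}\cdot\frac{\lambda u\max(1,Kh)}{h^2\tau}\ll\lambda^2\tau^{-4}\min(1,Kh).$$
Since $h\ll1$, the sum over $K\le H/\tau^2$ is within the bound (3.5).

On $\Omega'\setminus\mathscr G$ we use only (3.8) and (3.10). They give
$$\mathscr I\ll\sum_{K\ge c_1/(4uh)}\frac{1}{(K\tau)^2}\cdot\frac\lambda\tau\cdot Kuh\ll\lambda\tau^{-3}u^2h^2 .$$
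By (3.7), (3.13) and the Cauchy–Schwarz inequality, the expectation over this event is $O(\lambda\tau^{-4})$. This proves (3.5), and with it the theorem. □

### 3.3. Proof of Theorem 1.2

Write $T=\Delta U$, where $\Delta=1/(\sigma\sqrt q)$. Let $\mathscr J$ be a finite set of integers and $0<\varepsilon\le\frac16$. We claim that
$$\mathrm P\{\operatorname{dist}(U,\mathscr J)<\varepsilon\}\ge6\varepsilon D\Delta|\mathscr J|\quad\text{implies}\quad\|F-\Gamma\|_r\ge\varepsilon D\Delta\,(\varepsilon\Delta|\mathscr J|)^{1/r}.\tag{3.14}$$
For $j\in\mathscr J$ and $x\in[j+\varepsilon,j+2\varepsilon]$, consider the interval from $\Delta(x-3\varepsilon)$ to $\Delta x$. Over it, $F$ increases by at least $\mathrm P\{|U-j|<\varepsilon\}$ and $\Gamma$ by at most $3\varepsilon D\Delta$. Integrate in $x$ and sum over $j$. The integral of $|F-\Gamma|$ over a set of measure $2\varepsilon\Delta|\mathscr J|$ is then at least $3\varepsilon^2D\Delta^2|\mathscr J|$. Hölder's inequality gives (3.14).

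Take a population as in Section 2, with a set $\mathscr E$ of $\lceil n/N\rceil$ elements labelled $w=v=0$ and with $l=\lfloor(n-|\mathscr E|)/4\rfloor$. Write $S(g)=\sum_ig(X_i)$. For a constant $\beta$ and a function $y$ with $\langle y\rangle=\langle yv\rangle=0$, put
$$U=S(w)+\big(\beta+S(y)\big)S(v).$$
This is a centred U-statistic of degree 2. With $\gamma=(n-2N)/(n-2)\in[0,1]$, its Hoeffding components are
$$g_1=w+(\beta+\gamma y)v,$$
$$g_2(a,b)=y(a)v(b)+y(b)v(a)+\frac{2\,(y(a)v(a)+y(b)v(b))}{n-2},\qquad a\ne b.$$
In both examples $g_1$ has the form required in Lemma 2.2, and we choose the labels accordingly. The assertions about $Z$ then hold. Moreover,
$$\Delta\asymp\frac1{J\sqrt N},\qquad|\chi(a,b)|\ll\frac NJ\big(|y(a)|+|y(b)|\big).$$

*Proof of (i).* Take $J=\lceil\sqrt N\rceil$, $y=w/N$ and $\beta=-1$. Then $\chi$ is bounded, $\Delta\asymp1/N$, and
$$U-N=(S(w)-N)(1+S(v)/N).\tag{3.15}$$
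The last factor is at least $\frac12$. Let $\mathscr J$ consist of the integers within $\varepsilon\sqrt N$ of $N$. The point $\Delta N$ is bounded, and $G'\gg1$ near it. Thus (3.1) gives, for $N$ large in terms of $\varepsilon$,
$$\mathrm P\{S(w)\in\mathscr J\}\ge\mathrm P\{|U-N|\le\varepsilon\sqrt N/2\}\gg\varepsilon N^{-1/2}\asymp\Delta|\mathscr J|.$$

Divide each quadruple into two cells $\{(w,v),(w,-v)\}$. Given the numbers of elements sampled from the cells, $S(w)$ is fixed, while $S(v)$ is a sum of at most $N$ independent symmetric terms bounded by $\frac12$. So $|S(v)|<\sqrt N$ with conditional probability at least $\frac34$. If also $S(w)\in\mathscr J$, then (3.15) gives $|U-S(w)|<\varepsilon$.

The hypothesis of (3.14) therefore holds for $\varepsilon=c/D$ with a small $c$. The conclusion is $\|F-\Gamma\|_r\ge c(D)N^{-1-1/(2r)}$.

*Proof of (ii).* Take $J=\lceil N^{1-1/m}\rceil$, $y=1_{\mathscr E}-|\mathscr E|/n$ and $\beta=N|\mathscr E|/n\in[1,\frac32]$. Then $g_1=w+\beta(1-\gamma/N)v$, and
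$$\langle|\chi|^m\rangle\ll(N/J)^mN^{-1}\le1 .$$
The sample misses $\mathscr E$ with probability at least $(1-3/N)^N\ge\frac1{25}$. In that case $\beta+S(y)=0$, so $U=S(w)$ is an integer. Also $\mathrm P\{|S(w)|>10J\sqrt N\}\le\frac1{100}$.

Let $\mathscr J$ consist of the integers of modulus at most $10J\sqrt N$. Then $\mathrm P\{U\in\mathscr J\}\ge\frac3{100}$ and $\Delta|\mathscr J|\asymp1$. With $\varepsilon=c/D$, (3.14) gives $\|F-\Gamma\|_r\ge c(D)N^{-3/2+1/m}$. □

### 3.4. Proof of Corollary 1.3

We use the limiting argument of Bloznelis and Götze (2000). Keep $N$ and the statistic fixed, and take the first $n$ terms of an independent sequence as the population. The row means of $\chi$, with the diagonal omitted, have fourth moments $O(n^{-2})$. Their maximum therefore tends to zero in probability, and almost surely along a subsequence.

Along this subsequence the standardized Hoeffding components are $(1+o(1))Z+o(1)$ and, off the diagonal, $(1+o(1))\chi+o(1)$, uniformly on the population. By the strong law for U-statistics, the moments in (M) and in $G$ converge, and the laws of the standardized statistics converge weakly to that of $T$.

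The characteristic functions of the linear kernels converge uniformly on bounded sets. Together with Taylor's formula near zero, this gives (C) with $\rho/2$ for large $n$. Now apply Theorem 1.1 and Fatou's lemma. □

## 4. Expansions

In this section (M) holds, $\tau$ is large, and $O^*(x)$ means $O(x\ell^C)$. Other new symbols are local to the section.

**Lemma 4.1.** *For $|t|\le\ell$ we have $f(t)=\hat G(t)+O^*(\tau^{-3})$.*

*Proof.* Put $\tilde Z=Z1\{|Z|\le\tau/\ell^2\}$. Replacing $Z$ by $\tilde Z$ changes $T$ with probability $O^*(\tau^{-3})$. The resulting shift in the mean is $N\langle\tilde Z\rangle/\tau=O^*(\tau^{-3})$. By Lemma 5.3 we may then replace $e^{itQ}$ by its quadratic Taylor polynomial, with error $O^*(\tau^{-3})$.

We use the representation of Erdős and Rényi (1959). Let $\epsilon_a+p$, $a\in\mathscr A$, be independent Bernoulli variables with mean $p$. Given $\sum\epsilon_a=0$, they are the indicators of a simple random sample, and $Q=\tau^{-3}\sum_{\{a,b\}}\chi(a,b)\epsilon_a\epsilon_b$. Put $\theta=it$, $\omega=is$ and $y=\theta\tilde Z+\omega$. Then $f(t)=W(t)/W(0)+O^*(\tau^{-3})$, where
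$$W(t)=\frac1{\sqrt{2\pi}}\int_{-\pi\tau}^{\pi\tau}\mathrm E\exp\Big(\frac1\tau\sum_ay(a)\epsilon_a\Big)\Big(1+\theta Q+\frac{\theta^2Q^2}2\Big)\,ds .$$

For $|x|\le\pi+1$ we have $|\mathrm Ee^{ix\epsilon_a}|\le e^{-cpqx^2}$. Expand $Q$ and $Q^2$ into monomials. Each involves at most four indices, and their expected moduli sum to $O(\tau^2)$. The remaining indices give a factor $O(e^{-cs^2})$ for $|s|\ge\ell^2$. This range of $s$ is therefore negligible.

For $|s|\le\ell^2$ we have $|y|/\tau\le2/\ell$. Let $K(x)=\ln\mathrm Ee^{x\epsilon_a}$ and $d=q-p$. Near zero the first five derivatives of $K$ are $O(pq)$, so
$$\sum_aK(y(a)/\tau)=\frac{\langle y^2\rangle}2+\frac{d\langle y^3\rangle}{6\tau}+\frac{(1-6pq)\langle y^4\rangle}{24\tau^2}+O^*(\tau^{-3}).$$
Under the normalized complex product weight, $\epsilon_a$ has mean $pq\,m(a)/\tau$ and variance $pq(1+O(|y(a)|/\tau))$, where
$$m=y+\frac{dy^2}{2\tau}+O\Big(\frac{|y|^3}{\tau^2}\Big).$$

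Write $(\chi g)(a)=\langle\chi(a,\cdot)g\rangle$. Centre each $\epsilon_a$ at its weighted mean, and expand $Q$ into constant, linear and quadratic terms. The weighted mean of $Q$ is
$$\frac{\langle m\,\chi m\rangle}{2\tau}=\frac{\langle y\,\chi y\rangle}{2\tau}+\frac{d\langle y^2\chi y\rangle}{2\tau^2}+O^*(\tau^{-3}),$$
and its weighted variance is
$$\tau^{-2}\big(\langle(\chi y)^2\rangle+\tfrac12\langle\chi^2\rangle\big)+O^*(\tau^{-3}).$$
For the errors we used Hölder's inequality in the form $\langle|\chi g|^4\rangle^{1/4}\ll\langle|g|^{4/3}\rangle^{3/4}$. The same inequality and (M) allow us to replace $\tilde Z$ by $Z$ in all three expansions, with error $O^*(\tau^{-3})$.

The integrand of $W(t)$ is consequently
$$e^{-(t^2+s^2)/2}\Big(1+\frac{A_1}\tau+\frac{A_2+A_1^2/2}{\tau^2}+O^*(\tau^{-3})\Big),$$
with
$$A_1=\frac{\kappa_3\theta^3+d(3\theta^2\omega+\omega^3)}6,$$
$$A_2=\frac{1-6pq}{24}\langle(\theta Z+\omega)^4\rangle+\frac d2\big(\theta^4\langle Z^2Y\rangle+2\theta^3\omega\langle ZY\rangle\big)+\frac{\theta^4\langle Y^2\rangle}2+\frac{\theta^2\langle\chi^2\rangle}4 .$$
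Gaussian integration removes the odd powers of $\omega$ and replaces $\omega^2,\omega^4,\omega^6$ by $-1,3,-15$. Thus $A_1$ becomes $\kappa_3\theta^3/6$. Since $d^2-(1-6pq)=2pq$, the term $A_2+A_1^2/2$ becomes
$$c_*+\frac{\kappa_2\theta^2}2+\frac{\kappa_4\theta^4}{24}+\frac{\kappa_3^2\theta^6}{72},$$
where $c_*$ is bounded and independent of $t$. Division by $W(0)=1+c_*\tau^{-2}+O^*(\tau^{-3})$ removes $c_*$. □

**Lemma 4.2.** *We have $\int_{|t|\le\ell}|f-\hat G|^2t^{-2}dt\ll\tau^{-5}$.*

*Proof.* By Lemma 4.1, the range $|t|\ge\tau^{-3/4}$ contributes $O^*(\tau^{-21/4})$. Next,
$$\mathrm EL^2=\frac n{n-1},\qquad\mathrm EL^3=\frac{N(n-N)(n-2N)}{\tau^3(n-1)(n-2)}\langle Z^3\rangle,\qquad\mathrm EL^4\ll1,\qquad\mathrm ELQ=0 .$$
With Lemma 5.3 these give $\mathrm ET^2=1+O(\tau^{-2})$, $|\mathrm ET^3|\ll\tau^{-1}$ and $\mathrm ET^4\ll1$. Since $\mathrm ET=0$, Taylor's formula yields
$$|f(t)-\hat G(t)|\ll t^2\tau^{-2}+|t|^3\tau^{-1}+t^4 .$$
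Hence the range $|t|\le\tau^{-3/4}$ contributes $O(\tau^{-21/4})$. □

## 5. Auxiliary results

**Lemma 5.1.** *Let $(\alpha_j,v_j)\in\mathbb R\times\mathbb R^m$ be finitely many vectors with $|\alpha_j|\le\delta$, $|v_j|\le\gamma|\alpha_j|$ and $\sum\alpha_j^2\ge R^2$, where $\gamma\ge1$. Let $E$ be a set in which any two points at distance at most $R$ have first coordinates differing by at most $\delta$. Then, for independent symmetric signs $\zeta_j$,*
$$\sup_x\mathrm P\Big\{x+\sum_j\zeta_j(\alpha_j,v_j)\in E\Big\}\le C\gamma\,\delta/R,$$
*where $C$ is absolute.*

*Proof.* We may assume that $\delta\le R/(24\gamma)$. For an index set $J$, let $S_J$ be the corresponding random sum, and put
$$s_J^2=\sum_{j\in J}\alpha_j^2,\qquad P_J=\sup_x\mathrm P\{x+S_J\in E\}.$$
Let $\Theta$ be the maximum of $s_JP_J/\delta$ over the sets with $s_J\le R/(12\gamma)$. For $s_J\le2\delta$ this ratio is at most 2. Otherwise split $J$ into $J',J''$ with $s_{J'},s_{J''}\ge s_J/2$.

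The points of $E$ within distance $R/2$ of $x$ have first coordinates in an interval of length $\delta$. By the Berry–Esseen theorem, $x+S_J$ is such a point with probability at most $C\delta/s_J$.

To reach any other point of $E$, one of $S_{J'},S_{J''}$ must have norm above $R/4$. Condition on that sum and use the other one. By Chebyshev's inequality,
$$P_J\le\frac{C\delta}{s_J}+\frac{32\gamma^2s_J^2}{R^2}\cdot\frac{2\Theta\delta}{s_J}\le\Big(C+\frac\Theta2\Big)\frac\delta{s_J}.$$
Hence $\Theta$ is bounded by an absolute constant. Finally, choose $J$ with $R/(24\gamma)\le s_J\le R/(12\gamma)$ and condition on the other signs. □

**Lemma 5.2.** *In the setting of Section 3.2, condition on at most two of the pairs $e_1,\dots,e_k$, and let $\mathscr D$ be their union. The functions and sets below may depend on these pairs.*

(a) *If $\langle g\rangle=0$, then $\mathrm E\Lambda(g)^4\ll\langle g^2\rangle^2+\tau^{-2}\langle g^4\rangle+\tau^{-4}\sum_{\mathscr D}g^4$.*

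(b) *For every function $\varphi$ of a pair, $\operatorname{Var}\sum_{j>k}\varphi(e_j)\ll N\int\varphi^2d\mu$.*

(c) *Given only a regular $e_1$, we have $\mathrm P\{|\xi_1|>c_0\tau/2\}\ll\tau^{-6}$.*

(d) *The relative frequency of a set of pairs among $e_1,\dots,e_k$ differs from its $\mu$-measure by more than $\varepsilon_0/4$ with probability $O(e^{-cN})$.*

*Proof.* (a) Apart from the terms in $\mathscr D$, $\tau\Lambda(g)$ is a combination, with coefficients $\frac12$ and $1$, of two simple random sample sums from $\mathscr A\setminus\mathscr D$. Each has size at most $2N$ and mean $O(\sum_{\mathscr D}|g|)$. Apply Hoeffding's comparison and Rosenthal's inequality to the centred sums.

(b) Centre $\varphi$ on the pairs from $\mathscr A\setminus\mathscr D$. For $j\ne j'$, the modulus of $\mathrm E(\varphi(e_{j'})\mid e_j)$ is then $O(n^{-2})$ times that of the sum of $\varphi$ over the $O(n)$ pairs meeting $e_j$. By the Cauchy–Schwarz inequality its $L^2$ norm is $\ll n^{-1}(\int\varphi^2d\mu)^{1/2}$. Each covariance is thus $\ll n^{-1}\int\varphi^2d\mu$.

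(c) The function $g=\chi_{e_1}$ sums to zero on $e_1$ and on its complement, and $\langle g^4\rangle\ll1$. The probability that $|g|>\tau^2$ at some other drawn element is $O(N\tau^{-8})=O(\tau^{-6})$. After truncation at $\tau^2$, the mean of $g$ on the complement is $O(\tau^{-6})$ and its sixth moment is $O(\tau^4)$. As in (a), the truncated version of $\xi_1$ has a bounded sixth moment. Apply Markov's inequality.

(d) The expected frequency differs from the measure by $O(1/N)$. A transposition of two elements changes the count by at most 2. Expose the $2k$ elements one at a time and apply Azuma's inequality. □

**Lemma 5.3.** *For large $N\le n/2$ we have $\mathrm EQ^4\ll\tau^{-4}\langle\chi^4\rangle$.*

*Proof.* For any $X\subset\mathscr A$ put $Q(X)=\tau^{-3}\sum_{\{a,b\}\subset X}\chi(a,b)$, so that $Q(X)=Q(\mathscr A\setminus X)$. Enlarge the sample $X$ at random to a set $X'$ of size $N'\in[N,3N/2]$. Passing to complements gives
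$$\mathrm E(Q(X')\mid X)=\frac{(n-N')(n-N'-1)}{(n-N)(n-N-1)}\,Q(X).$$
The factor is at least $\frac15$, so $\mathrm EQ(X)^4\le5^4\,\mathrm EQ(X')^4$.

A Bernoulli sample with inclusion probability $p$ has size in $[N,3N/2]$ with probability at least $\frac13$. It therefore suffices to bound the fourth moment of $\tau^{-3}\sum_{\{a,b\}}\chi(a,b)\epsilon_a\epsilon_b$, with the independent $\epsilon_a$ of Section 4.

In the expansion of this moment, a product of four terms has zero mean unless every index in it is repeated. It then has $v\le4$ distinct indices. By Hölder's inequality, each such pattern contributes
$$\ll\tau^{-12}(npq)^v\langle\chi^4\rangle\le\tau^{-4}\langle\chi^4\rangle .\qquad\square$$

## References

Albers, W., Bickel, P.J. and van Zwet, W.R. (1976) Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.*, **4**, 108–156.

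Bentkus, V., Götze, F. and van Zwet, W.R. (1997) An Edgeworth expansion for symmetric statistics. *Ann. Statist.*, **25**, 851–896.

Bickel, P.J., Götze, F. and van Zwet, W.R. (1986) The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.*, **14**, 1463–1484.

Bloznelis, M. and Götze, F. (2000) An Edgeworth expansion for finite-population U-statistics. *Bernoulli*, **6**, 729–760.

Bloznelis, M. and Götze, F. (2002) An Edgeworth expansion for symmetric finite population statistics. *Ann. Probab.*, **30**, 1238–1265.

Callaert, H., Janssen, P. and Veraverbeke, N. (1980) An Edgeworth expansion for U-statistics. *Ann. Statist.*, **8**, 299–312.

Erdős, P. and Rényi, A. (1959) On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, **4**, 49–61.

Fuk, D.Kh. and Nagaev, S.V. (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, **16**, 643–660.

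Götze, F. (1979) Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, **50**, 333–355.

Götze, F. and Bloznelis, M. (2021) Edgeworth approximations for distributions of symmetric statistics. arXiv:2102.03589.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Kokic, P.N. and Weber, N.C. (1990) An Edgeworth expansion for U-statistics based on samples from finite populations. *Ann. Probab.*, **18**, 390–404.

Kwan, M., Sudakov, B. and Tran, T. (2019) Anticoncentration for subgraph statistics. *J. London Math. Soc.*, **99**, 757–777.

Robinson, J. (1978) An asymptotic expansion for samples from a finite population. *Ann. Statist.*, **6**, 1005–1011.

Schein, H. (2026) Microscopic probabilities for U-statistics and almost-balanced permutations. arXiv:2611.25820.

Vaaler, J.D. (1985) Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, **12**, 183–216.
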